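# On the Convergence of Restricted Soft-Max Policy Gradient to Fully Mixed Equilibria of Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Soft-max policy gradient with one parameter per action preserves a volume, and so no fully mixed Nash equilibrium can attract it. We ask whether using *fewer* parameters can remove this obstruction, and we answer the question for every log-linear policy space. If the feature vectors of the actions lie on a sphere, a volume is still preserved in all games. For every other set of features, there is a *zero-sum* game whose unique Nash equilibrium is fully mixed and asymptotically stable, with no regularization, optimism or averaging. We also find the best convergence rate over non-resonant games. It is $t^{-1/2}$, unless the features are collinear or form an orthocentric system, in which case it is $t^{-1/4}$. Finally, we give a $3\times3$ zero-sum game in which every trajectory converges, and features that stabilize the equilibrium of Rock-Paper-Scissors.

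## KEYWORDS

Evolutionary Game Theory; Policy Gradient; Function Approximation; Last-Iterate Convergence

## 1 INTRODUCTION

Many learning algorithms fail to settle on a mixed equilibrium, and the usual explanation is that their mean dynamics preserve a volume. The argument is classical for the multi-population replicator dynamics [10]. It has been extended to follow-the-regularized-leader [12] and, with a weighted volume, to learning without exploration in stochastic games [4]. In zero-sum games with a fully mixed equilibrium, regularized learning is even recurrent [8].

Bernasconi et al. [2] apply this argument to the Soft-max Policy Gradient Dynamics (SPGD) with one parameter per action, and they leave restricted policy spaces to later work. One expects a restriction to make learning worse. We ask whether it can instead create convergence: *for which restricted policy spaces can plain soft-max policy gradient converge to the fully mixed Nash equilibrium of a zero-sum game?*

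Earlier results do not decide this question. Convergence conditions for log-linear policies are known for a single agent [5, 7]. In games, Pattathil et al. [9] obtain convergence with such policies through regularization and natural-gradient updates. Plain gradient descent-ascent on reparametrized bilinear games is known to cycle and to have spurious equilibria [11], and gradient play can have attractors that are not equilibria [6]. The closest positive result is due to Wang and Chizat [13]. They show that a local equilibrium of a smooth zero-sum game is generically attracting once a player's payoff has some curvature in her own parameters. At a fully mixed Nash equilibrium, however, each player's payoff is *constant* in her own parameters. All eigenvalues of the linearized dynamics are then imaginary, and any attraction must come from non-linear terms.

**Original Contributions.** We prove that a log-linear policy space allows such convergence, in some zero-sum game, if and only if its features do not lie on a sphere (Theorem 4.1). That a sphere prevents convergence is a short extension of the volume argument. The main work is the converse, which builds a game for *every* non-spherical set of features (Theorems 4.3 and 4.4). We prove matching lower bounds on the convergence rate (Theorem 4.5), and we give two explicit examples with one parameter per agent (Section 5). We know of no earlier example in which unmodified soft-max policy gradient is attracted to a fully mixed equilibrium of a two-population zero-sum matrix game.

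## 2 PRELIMINARIES

**Game Theory.** Two agents with $m$ actions each play strategies $x,y$ in the simplex and receive $x^\top Ay$ and $y^\top Bx$. The game is *zero-sum* if $B=-A^\top$. In that case we subtract the value of the game from all entries of $A$. A fully mixed pair $(p,q)$ is then a Nash equilibrium (NE) if and only if $p^\top A=0$ and $Aq=0$.

**Dynamical Systems.** A non-empty compact invariant set is *asymptotically stable* if it is Lyapunov stable and attracts a neighborhood. Let $\dot z=F(z)$, let $\mu$ have a smooth density $\rho>0$, and put $\delta=\operatorname{div}(\rho F)/\rho$. Liouville's formula states that the image $S(t)$ of a set $S$ under the flow satisfies

$$\mu(S(t))=\int_S \exp\Big(\int_0^t\delta(z(s))\,ds\Big)\,d\mu(z(0)).\tag{1}$$

We write $g\asymp g'$ if the ratio of the two sides lies between positive constants. Suppose that, near the origin, a smooth function $V$ satisfies

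$$V\asymp|z|^2,\qquad \dot V\asymp-|z|^{2+k},\qquad k>0.\tag{2}$$

Then $\frac{d}{dt}V^{-k/2}\asymp1$. Hence the origin is asymptotically stable, and every nearby non-constant trajectory has $|z(t)|\asymp t^{-1/k}$ as $t\to\infty$.

**Log-Linear Policies.** Action $a$ has a feature vector $v_a\in\mathbb R^d$, with $d\ge1$, and $\Phi$ is the matrix with rows $v_a^\top$. Given fully mixed *reference strategies* $p,q$, the agents play

$$x_a(\theta)=\frac{p_a e^{v_a\cdot\theta}}{Z_p(\theta)},\qquad y_a(\varphi)=\frac{q_a e^{v_a\cdot\varphi}}{Z_q(\varphi)},\qquad Z_p(\theta)=\sum_a p_ae^{v_a\cdot\theta}.$$

Translating the features does not change the policies. Discarding unused directions, we assume that the features affinely span $\mathbb R^d$. The unrestricted case of [2] is that of a regular simplex, and the space is *restricted* when $d<m-1$. The two agents share the features, except in Proposition 5.2.

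## 3 RESTRICTED SOFT-MAX POLICY GRADIENT MEAN DYNAMICS

The learning rate and the temperature can be absorbed into the scale of the features. The mean dynamics of $z=(\theta,\varphi)\in\mathbb R^{2d}$ are then

$$\dot\theta=\nabla_\theta\, x(\theta)^\top Ay(\varphi),\qquad \dot\varphi=\nabla_\varphi\, y(\varphi)^\top Bx(\theta).\tag{3}$$

This vector field is bounded, so solutions exist for all times. With $\Psi(x)=\operatorname{diag}(x)-xx^\top$, the first equation gives $\dot x=\Psi(x)\Phi\Phi^\top\Psi(x)Ay$. As in [2], these are replicator dynamics with a non-linear fitness.

A fully mixed NE can be a limit of (3) only if the policies can represent it. After a shift of the parameters, such an NE is the reference pair $(p,q)$ and corresponds to $z=0$. In a zero-sum game, the payoff $f=x(\theta)^\top Ay(\varphi)$ then satisfies

$$f(\theta,0)=f(0,\varphi)=0,\qquad f=\theta^\top C\varphi+O(|z|^3)$$

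for some matrix $C$. We call the game *non-resonant* if the singular values $\omega_1,\dots,\omega_d$ of $C$ are linearly independent over $\mathbb Q$. Almost every zero-sum game with NE $(p,q)$ is non-resonant, because $A\mapsto C$ is linear and onto.

**Definition 3.1.** The features are *spherical* if they lie on a sphere, with any center. They are *exceptional* if they are not spherical and either $d=1$ or the distinct features form an *orthocentric system*. This is a set of $d+2$ points, any $d+1$ of them affinely independent, in which segments with no common endpoint are orthogonal. All other feature sets are *ordinary*.

Unit-norm embeddings are spherical, and so are the vertices of any simplex. An acute triangle together with its orthocenter is exceptional; see [3] for higher dimensions.

These three classes are determined by the affine dependencies among the features. Define

$$\mathcal W=\Big\{w\in\mathbb R^m:\sum_aw_a=0,\ \sum_aw_av_a=0\Big\},\qquad H_w=\sum_aw_av_av_a^\top,\qquad \mathcal H=\{H_w:w\in\mathcal W\}.$$

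We call $u\cdot x(\theta)$, for $u\in\mathbb R^m$, a *payoff function*. A tilde marks the corresponding objects of the second agent.

**Lemma 3.2.**

1. *The function $u\cdot x(\theta)$ and its gradient vanish at $0$ if and only if $w=(p_au_a)_a\in\mathcal W$. In that case it equals $\frac12\theta^\top H_w\theta+O(|\theta|^3)$, and we denote it by $h_w$.*
2. *There are payoff functions $\ell_j(\theta)=\theta_j+O(|\theta|^2)$ for $j=1,\dots,d$.*
3. *Let $h_1,\dots,h_{m-1-d}$ correspond to a basis of $\mathcal W$. Every bilinear form in $(\ell_j,h_i)$ and $(\tilde\ell_j,\tilde h_i)$ with invertible coefficient matrix is the payoff $f$ of a zero-sum game whose only NE is $(p,q)$.*

**Lemma 3.3.** *The features are spherical if and only if every matrix in $\mathcal H$ has trace zero. They are exceptional if and only if $\mathcal H=\mathbb RI$.*

The proofs of these lemmas and of all later statements are in the appendices.

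## 4 MULTI-AGENT PROBLEM ANALYSIS

Our main result is the following characterization.

**Theorem 4.1.** *For any features, the following are equivalent.*

1. *The features are not spherical.*
2. *For some reference strategies and some bimatrix game, (3) has an asymptotically stable compact set in $\mathbb R^{2d}$.*
3. *For some reference strategies $(p,q)$, there is a zero-sum game whose only NE is $(p,q)$, and this NE is asymptotically stable for (3).*

Clearly 3 implies 2. Lemma 4.2 shows that 2 implies 1, and Theorems 4.3 and 4.4 show that 1 implies 3.

### 4.1 Volume and Spherical Features

**Lemma 4.2.** *Let the features lie on a sphere centered at the origin. In every bimatrix game, (3) preserves the measure $Z_p(\theta)^2Z_q(\varphi)^2\,d\theta\,d\varphi$, and no compact set is asymptotically stable.*

In the unrestricted case, this measure has density proportional to $\prod_a(x_ay_a)^{-1-2/m}$ on the product of the simplices. The proof of Lemma 5.6 in [2] uses the exponent $-1$, which needs this correction. For instance, when $m=2$ we have $\dot x_1=2x_1^2x_2^2((Ay)_1-(Ay)_2)$, which requires the exponent $-2$. The statement of that lemma is unaffected.

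### 4.2 Convergence with Non-Spherical Features

Losing the invariant volume is far from sufficient for stability, since the linearized dynamics have $d$ undamped modes and all of them must decay.

**Theorem 4.3.** *Let the features be ordinary, and let $p,q$ be any fully mixed strategies. There is a non-resonant zero-sum game whose only NE is $(p,q)$ and which admits a function satisfying (2) with $k=2$. Thus the NE is asymptotically stable, with $|z(t)|\asymp t^{-1/2}$.*

The construction has two steps. Cubic terms of the payoff make each mode drive other modes, whose response damps it. A quartic term then moves energy among the modes in a fixed order, which outweighs all their remaining interactions. Both steps need a matrix in $\mathcal H$ that is not a multiple of the identity, so exceptional features require another mechanism.

**Theorem 4.4.** *Let the features be exceptional, and let $p$ be any fully mixed strategy. There are strategies $q$ arbitrarily close to $p$ for which some non-resonant zero-sum game has $(p,q)$ as its only NE and admits a function satisfying (2) with $k=4$. Thus the NE is asymptotically stable, with $|z(t)|\asymp t^{-1/4}$.*

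Here we start from time-reversible dynamics, which have no damping at any order. We then break the symmetry by changing one reference strategy while keeping its mean feature fixed.

### 4.3 Convergence Rate

Neither rate can be improved. In particular, the slower rate of exceptional features is forced by their geometry.

**Theorem 4.5.** *In every non-resonant zero-sum game with NE $(p,q)$, the initial points with $|z(t)|=o(t^{-1/2})$ form a null set. If the features are exceptional, the same holds with $o(t^{-1/4})$.*

The convergence also carries over to the discrete algorithm $z_{t+1}=z_t+\eta_tF(z_t)$, where $F$ is the field in (3).

**Corollary 4.6.** *In the games of Theorems 4.3 and 4.4, let the step sizes $\eta_t>0$ satisfy $\eta_t\to0$ and $\sum_t\eta_t=\infty$. If $|z_0|$ and $\sup_t\eta_t$ are small enough, then $z_t\to0$.*

## 5 TWO GAMES WITH THREE ACTIONS

The results above are local. In the smallest restricted policy space, convergence can be global.

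**Proposition 5.1.** *Let the features be $(-1,0,1)$, and let*

$$A=\begin{pmatrix}2&-2&0\\-1&2&-1\\0&-2&2\end{pmatrix},\qquad p=\Big(\frac14,\frac12,\frac14\Big),\qquad q=\Big(\frac13,\frac13,\frac13\Big).$$

*Then $(p,q)$ is the only NE of the zero-sum game $A$, and every trajectory of (3) converges to it.*

The second example is Rock-Paper-Scissors, the game on which [2] reports chaotic behavior of the unrestricted algorithm.

**Proposition 5.2.** *Consider Rock-Paper-Scissors with uniform reference strategies. Give the actions $(R,P,S)$ the features $(-2,0,2)$ for the first agent and $(-1,1,0)$ for the second. Then the NE is asymptotically stable.*

## 6 CONCLUSIONS AND FUTURE WORKS

The non-convergence theorem for SPGD extends to a set of log-linear features exactly when they lie on a sphere. Off the sphere it fails even for zero-sum games with a unique equilibrium.

The result is necessarily existential in the game. Replacing $A$ with $-A$ reverses time, so no features stabilize all zero-sum games. It remains open whether global convergence can be achieved for every non-spherical set of features, and whether resonant games allow faster asymptotic stability. We have also not considered sampled gradients.

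## REFERENCES

[1] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed. Springer, 1988.

[2] M. Bernasconi, F. Cacciamani, S. Fioravanti, N. Gatti, and F. Trovò, "On the evolutionary dynamics of soft-max policy gradient in multi-agent games," in *Workshop on Learning with Strategic Agents (AAMAS)*, 2022.

[3] A. L. Edmonds, M. Hajja, and H. Martini, "Orthocentric simplices and their centers," *Results in Mathematics*, vol. 47, 2005.

[4] Y. Geng, X. Chen, W. Barfuss, L. Liu, X. Wang, S. Tang, and F. Fu, "Exploration stabilizes learning dynamics and promotes cooperation in stochastic games," arXiv:2601.07142, 2026.

[5] M. Q. Lin et al., "Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits," arXiv:2505.03155, 2025.

[6] E. Mazumdar, L. J. Ratliff, and S. S. Sastry, "On gradient-based learning in continuous games," *SIAM Journal on Mathematics of Data Science*, vol. 2, 2020.

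[7] J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, and D. Schuurmans, "Ordering-based conditions for global convergence of policy gradient methods," in *NeurIPS*, 2023.

[8] P. Mertikopoulos, C. H. Papadimitriou, and G. Piliouras, "Cycles in adversarial regularized learning," in *SODA*, 2018.

[9] S. Pattathil, K. Zhang, and A. Ozdaglar, "Symmetric (optimistic) natural policy gradient for multi-agent learning with parameter convergence," arXiv:2210.12812, 2022.

[10] K. Ritzberger and J. W. Weibull, "Evolutionary selection in normal-form games," *Econometrica*, vol. 63, 1995.

[11] E.-V. Vlatakis-Gkaragkounis, L. Flokas, and G. Piliouras, "Poincaré recurrence, cycles and spurious equilibria in gradient-descent-ascent for non-convex non-concave zero-sum games," in *NeurIPS*, 2019.

[12] E.-V. Vlatakis-Gkaragkounis, L. Flokas, T. Lianeas, P. Mertikopoulos, and G. Piliouras, "No-regret learning and mixed Nash equilibria: They do not mix," in *NeurIPS*, 2020.

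[13] G. Wang and L. Chizat, "Local convergence of gradient methods for min-max games: Partial curvature generically suffices," in *NeurIPS*, 2023.

## A APPENDIX: OMITTED PROOFS FROM SECTION 3

### A.1 Proof of Lemma 3.2

With $w_a=p_au_a$ we have $u\cdot x(\theta)=Z_p(\theta)^{-1}\sum_aw_ae^{v_a\cdot\theta}$ and $Z_p(0)=1$. Expanding the exponentials gives part 1. The map $w\mapsto(\sum_a w_a,\sum_a w_av_a)$ is onto $\mathbb R^{1+d}$, which gives part 2.

The vectors $u$ that define the $\ell_j$ and the $h_i$ form a basis of $p^\perp$, and those of the second agent form a basis of $q^\perp$. An invertible coefficient matrix therefore gives a matrix $A$ of rank $m-1$ with $p^\top A=0$ and $Aq=0$. Any optimal $y$ satisfies $Ay\le0$ and $p^\top Ay=0$. Since $p$ is fully mixed, $Ay=0$, and so $y=q$. The same argument applies to the first agent. □

### A.2 Proof of Lemma 3.3

The features lie on a sphere if and only if $|v_a|^2$ is an affine function of $v_a$. This holds if and only if $\sum_aw_a|v_a|^2=\operatorname{tr}H_w$ vanishes for all $w\in\mathcal W$. This proves the first claim, and also the second one when $d=1$.

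Let $d\ge2$. We merge repeated features, which does not change $\mathcal H$. A *circuit* is a minimal affinely dependent set of features. It carries a dependency $w$, unique up to scale and non-zero at each of its points.

Fix distinct points $v_a,v_b$ of a circuit. Some affine function $g$ equals $1/w_a$ at $v_a$, equals $-1/w_b$ at $v_b$, and vanishes on the rest of the circuit, because this list of values is orthogonal to $w$. Then

$$H_w\nabla g=\sum_cw_c\,g(v_c)\,v_c=v_a-v_b.\tag{4}$$

In particular $H_w\ne0$.

Suppose that $\mathcal H=\mathbb RI$. Then a circuit exists, and $H_w$ is invertible for every circuit. The range of $H_w$ is parallel to the affine hull of the circuit, so every circuit has $d+2$ points. Consequently, any $d+2$ features form a circuit. By (4), $v_a-v_b$ is parallel to $\nabla g$, which is normal to the hyperplane through the other $d$ points. Thus each circuit is an orthocentric system, and each of its points lies on all the altitudes of the simplex formed by the others. These altitudes have at most one common point, so there are exactly $d+2$ features.

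Conversely, for an orthocentric system $\mathcal W$ is a line and $v_a-v_b$ is parallel to $\nabla g$. By (4), every difference $v_a-v_b$ is an eigenvector of $H_w$. The three sides of a triangle are linearly dependent and pairwise non-parallel, so they have the same eigenvalue. Hence $H_w$ is a non-zero multiple of $I$. □

## B OMITTED PROOFS FROM SECTION 4

### B.1 Proof of Lemma 4.2

Let $|v_a|=r$ for all $a$. For fixed $\varphi$, the first agent's payoff is $N/Z_p$, where $N$ is a linear combination of the functions $e^{v_a\cdot\theta}$. Both $N$ and $Z_p$ solve $\Delta g=r^2g$. Green's identity gives

$$\operatorname{div}_\theta\big(Z_p^2\,\nabla_\theta(N/Z_p)\big)=Z_p\Delta N-N\Delta Z_p=0.$$

The same holds for the second agent, so $\delta=0$ in (1).

An asymptotically stable compact set $\mathcal C$ would attract some compact neighborhood $S$ uniformly. Then $\mu(S)=\lim_t\mu(S(t))\le\mu(\mathcal C)$. This is impossible, since $S\setminus\mathcal C$ has non-empty interior. □

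### B.2 Averaging

The next proofs use the classical methods of Lyapunov coefficients and Poincaré–Dulac normal forms; see [1]. We first fix the notation.

Gradients do not depend on the choice of orthonormal bases in the two parameter spaces. In a non-resonant zero-sum game we may therefore assume $C=\Omega=\operatorname{diag}(\omega_j)$. Let $f_n$ be the homogeneous part of $f$ of degree $n$, so that $f_2=\theta^\top\Omega\varphi$. Put

$$L_g=\nabla_\theta g\cdot\nabla_\theta-\nabla_\varphi g\cdot\nabla_\varphi,\qquad \mathcal L=L_{f_2},\qquad \alpha=\tfrac12|\theta|^2,\qquad\beta=\tfrac12|\varphi|^2 .$$

The derivative along (3) is $L_f$. Let $z_{\pm j}=\theta_j\pm i\varphi_j$, $\omega_{-j}=-\omega_j$ and $I_j=|z_j|^2$. We write $\langle g\rangle$ for the average of $g$ over the torus on which all the $I_j$ are fixed.

**Lemma B.1.** *For every real homogeneous polynomial $g$, there is a unique real homogeneous polynomial $g^*$ of the same degree with $\langle g^*\rangle=0$ and $g+\mathcal Lg^*=\langle g\rangle$. Moreover, $\langle g\rangle=0$ if $g$ has odd degree, is odd in $\varphi$, or changes sign when $\theta$ and $\varphi$ are exchanged.*

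*Proof.* Since $\mathcal Lz_j=-i\omega_jz_j$, the monomials in the $z_{\pm j}$ are eigenvectors of $\mathcal L$. By non-resonance, the eigenvalue is zero exactly for the monomials in the $I_j$. Averaging is the projection onto their span, which proves the first claim. The three symmetries in the second claim preserve each torus and its uniform measure. □

### B.3 Proof of Theorem 4.3

**Step 1: the bases.** By Lemma 3.3, $d\ge2$, and the linear space $\mathcal H$ contains both a matrix with non-zero trace and a non-scalar matrix. Hence some $H_w$ is non-scalar and has positive trace. We claim that there are two orthonormal bases, one for each agent, in which its matrices $H$ and $\tilde H$ satisfy

$$H_{jj},\tilde H_{jj}>0,\qquad H_{1l}<0<\tilde H_{1l}\ \ (l\ge2),\qquad \lambda_j:=\tilde H_{jj}/H_{jj}\ \text{ are pairwise distinct}.\tag{5}$$

Some basis gives a constant diagonal: choose a unit vector on which the form equals $\operatorname{tr}H_w/d$, and repeat on its orthogonal complement. So the diagonal is positive on a non-empty open subset of $SO(d)$. Each off-diagonal entry is an analytic function on $SO(d)$, and it is not identically zero because $H_w$ is non-scalar. We fix a first basis with positive diagonal and non-zero off-diagonal entries.

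For $j\ne k$, the equation $\tilde H_{jj}H_{kk}=\tilde H_{kk}H_{jj}$ cannot hold for every second basis. Otherwise, exchanging two basis vectors would give $H_{jj}=H_{kk}$. The form would then take equal values on all pairs of orthogonal unit vectors, and would be scalar. So a generic second basis with positive diagonal has non-zero off-diagonal entries and distinct $\lambda_j$. Reversing basis vectors with $l\ge2$ as needed gives the signs in (5).

**Step 2: the game.** Choose rationally independent $\omega_j\in(1,2)$. Let $\mathbf a=(0,1,\dots,1)$ and $\mathbf b=(1,0,\dots,0)$. Extend $w$ to a basis of $\mathcal W$, with $h_1=h_w$. For $R,K>0$, set

$$f=\ell^\top\Omega\,\tilde\ell+R\big[h_1\,(\mathbf b\cdot\tilde\ell)+(\mathbf a\cdot\ell)\,\tilde h_1\big]+K\,h_1\tilde h_1+\sum_{i\ge2}h_i\tilde h_i .$$

The coefficient matrix has determinant $(K-R^2\mathbf b^\top\Omega^{-1}\mathbf a)\det\Omega=K\det\Omega\neq0$. By Lemma 3.2, this defines a non-resonant zero-sum game whose only NE is $(p,q)$. Its cubic and quartic parts are

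$$f_3=f_3^0+Rg,\qquad f_4=f_4^0+Rf_4^1+KG,$$

where $f_3^0,f_4^0,f_4^1$ do not depend on $R$ or $K$, and

$$g=\tfrac12(\mathbf b\cdot\varphi)\,\theta^\top H\theta+\tfrac12(\mathbf a\cdot\theta)\,\varphi^\top\tilde H\varphi,\qquad G=\tfrac14(\theta^\top H\theta)(\varphi^\top\tilde H\varphi).$$

**Step 3: the normal form.** Let $D_{\pm j}=\partial_{\theta_j}\mp i\partial_{\varphi_j}=2\,\partial/\partial z_{\pm j}$ and $T_{jkl}=D_jD_kD_lf_3$. With summation indices in $\{\pm1,\dots,\pm d\}$, the dynamics read

$$\dot z_j=D_jf=-i\omega_jz_j+\frac18\sum_{k,l}T_{jkl}z_kz_l+D_jf_4+O(|z|^4).$$

The substitution

$$z_n=\zeta_n+\frac18\sum_{k,l}\frac{T_{nkl}\,\zeta_k\zeta_l}{i(\omega_n-\omega_k-\omega_l)}$$

removes the quadratic terms. The cubic part of $\dot\zeta_j$ becomes

$$(D_jf_4)(\zeta)+\frac1{32}\sum_{n,r,k,l}\frac{T_{jrn}T_{nkl}\,\zeta_r\zeta_k\zeta_l}{i(\omega_n-\omega_k-\omega_l)}.\tag{6}$$

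A cubic substitution of the same kind removes each monomial with $\omega_r+\omega_k+\omega_l\ne\omega_j$ and leaves the others unchanged. Both substitutions respect complex conjugation. By non-resonance, and keeping the name $\zeta$, we obtain

$$\dot\zeta_j=-i\omega_j\zeta_j+\zeta_j\sum_{k=1}^dc_{jk}|\zeta_k|^2+O(|\zeta|^4),\qquad j=1,\dots,d,$$

where $c_{jk}$ is the coefficient of $\zeta_j|\zeta_k|^2$ in (6).

The parameter $K$ enters (6) only through $KD_jG$. Its contribution to $\sum_k\operatorname{Re}(c_{jk})I_jI_k$ is

$$K\big\langle\operatorname{Re}(\bar z_jD_jG)\big\rangle=K\big\langle(\theta_j\partial_{\theta_j}-\varphi_j\partial_{\varphi_j})G\big\rangle .$$

The operator on the right multiplies each monomial by its degree in $\theta_j$ minus its degree in $\varphi_j$. The only terms of $G$ with non-zero average are $\frac14H_{kk}\tilde H_{ll}\theta_k^2\varphi_l^2$, and $\langle\theta_k^2\varphi_l^2\rangle=I_kI_l/4$ for $k\neq l$. Hence

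$$\operatorname{Re}c_{jk}=e_{jk}(R)+\frac K8H_{jj}H_{kk}(\lambda_k-\lambda_j),\tag{7}$$

where $e_{jk}$ is a polynomial of degree at most two in $R$ that does not depend on $K$.

**Step 4: each mode damps itself.** Let $\sigma_j$ be the coefficient of $R^2$ in $e_{jj}$, and let $\tau_{jkl}=D_jD_kD_lg$. The triples $(r,k,l)$ in (6) that contribute are $(j,j,-j)$, $(j,-j,j)$ and $(-j,j,j)$. Thus

$$\sigma_j=\frac1{32}\sum_n\operatorname{Im}\big(\tau_{j,j,n}\,\tau_{j,-j,n}\big)\Big(\frac2{\omega_n}+\frac1{\omega_n-2\omega_j}\Big).$$

Write $n=sl$ with $s=\pm1$ and $l\in\{1,\dots,d\}$. Differentiating $g$ gives

$$\tau_{j,-j,n}=a_l\tilde H_{jj}-is\,b_lH_{jj},\qquad \tau_{j,j,n}=-a_l\tilde H_{jj}-is\,b_lH_{jj}-2i\,b_jH_{jl}-2s\,a_j\tilde H_{jl}.$$

The imaginary part of their product is $2(a_jb_lH_{jj}\tilde H_{jl}-a_lb_j\tilde H_{jj}H_{jl})$, for either sign $s$. The weights for $n=\pm l$ add up to $4\omega_j/(\omega_l^2-4\omega_j^2)$. Inserting $\mathbf a$ and $\mathbf b$, we find

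$$\sigma_1=\frac{\omega_1\tilde H_{11}}4\sum_{l\ge2}\frac{H_{1l}}{4\omega_1^2-\omega_l^2},\qquad \sigma_j=-\frac{\omega_jH_{jj}\tilde H_{1j}}{4(4\omega_j^2-\omega_1^2)}\quad(j\ge2).$$

The denominators are positive because all frequencies lie in $(1,2)$. By (5), every $\sigma_j$ is negative. We fix $R$ so large that $e_{jj}(R)<0$ for all $j$.

**Step 5: the Lyapunov function.** Let $V=\frac12\sum_{j=1}^d\lambda_j|\zeta_j|^2$. By (7),

$$\dot V=\sum_j\lambda_je_{jj}|\zeta_j|^4+\sum_{j<k}\Big[\lambda_je_{jk}+\lambda_ke_{kj}-\frac K8H_{jj}H_{kk}(\lambda_j-\lambda_k)^2\Big]|\zeta_j|^2|\zeta_k|^2+O(|\zeta|^5).$$

For large $K$, every bracket is negative. Since $|\zeta|\asymp|z|$, condition (2) holds with $k=2$. □

### B.4 Proof of Theorem 4.4

**Step 1: the game.** By Lemma 3.3, we can choose $w\in\mathcal W$ with $H_w=I$. Extend it to a basis of $\mathcal W$, with $h_1=h_w$, and take rationally independent $\omega_j>0$. Using the functions of the first agent in both variables, define

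$$f^{\rm sym}=\ell(\theta)^\top\Omega\,\ell(\varphi)+Kh_1(\theta)h_1(\varphi)+\sum_{i\ge2}h_i(\theta)h_i(\varphi)=x(\theta)^\top M\,x(\varphi).$$

For $K>0$, the matrix $M$ given by Appendix A.1 is symmetric, has rank $m-1$, and satisfies $Mp=0$.

For small $\varepsilon>0$, the vector $q=p+\varepsilon w$ is a fully mixed strategy, and $Z_q=Z_p(1+\varepsilon h_1)$. Let $A=M\operatorname{diag}(p_a/q_a)$. It has rank $m-1$, with $p^\top A=0$ and $Aq=0$, so $(p,q)$ is its only NE. Its payoff is

$$f=\frac{f^{\rm sym}(\theta,\varphi)}{1+\varepsilon h_1(\varphi)}.\tag{8}$$

**Step 2: a candidate Lyapunov function.** Let $V_2=\alpha+\beta$, so that $\mathcal LV_2=0$. For $n=3,\dots,6$, define

$$U_n=\sum_{r=3}^nL_{f_r}V_{n+2-r},\qquad V_n=U_n^* .$$

By Lemma B.1, the function $V=V_2+\dots+V_6$ satisfies

$$\dot V=\langle U_4\rangle+\langle U_6\rangle+O(|z|^7).$$

We use two facts about the dependence on $K$ and $\varepsilon$.

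(a) *If $\varepsilon=0$, then $\langle U_n\rangle=0$ for all $n$ and all $K$.* Indeed, $f$ is then symmetric under the exchange of $\theta$ and $\varphi$. So each $L_{f_r}$, including $\mathcal L$, maps symmetric polynomials to antisymmetric ones and conversely. By induction, $U_n$ is antisymmetric and $V_n$ is symmetric.

(b) *The polynomials $f_n$, $U_n$ and $V_n$ have total degree at most $(n-2)/2$ in $(K,\varepsilon)$.* For $f_n$, this holds because the coefficient of $K^i\varepsilon^j$ in (8) is $O(|z|^{2+2i+2j})$. The recursion gives the rest.

**Step 3: degree four.** If $g$ is homogeneous of degree $i$ in $\theta$ and of degree $j$ in $\varphi$, then $L_gV_2=(i-j)g$. Also, $\mathcal L\beta=-f_2$. Let a superscript $0$ denote the value at $K=\varepsilon=0$. From (8) we have $f_4=f_4^0+K\alpha\beta-\varepsilon\beta f_2$, and therefore

$$U_4=U_4^0+2\varepsilon\beta f_2=U_4^0-\varepsilon\mathcal L(\beta^2).$$

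Together with (a), this gives $\langle U_4\rangle=0$ and $V_4=V_4^0+\varepsilon(\beta^2-\langle\beta^2\rangle)$.

**Step 4: degree six.** By (a) and (b),

$$\langle U_6\rangle=\varepsilon KN_0+\varepsilon N_1+\varepsilon^2N_2,$$

where the sextic forms $N_i$ do not depend on $K$ or $\varepsilon$. By (b), only $L_{f_6}V_2$ and $L_{f_4}V_4$ contribute to $N_0$. The coefficient of $\varepsilon K$ in $f_6$ is $-\alpha\beta^2$, so

$$N_0=\Big\langle L_{-\alpha\beta^2}V_2+L_{\alpha\beta}(\beta^2)-L_{\alpha\beta}\langle\beta^2\rangle\Big\rangle .$$

The first term equals $2\alpha\beta^2$. Since $L_{\alpha\beta}=\beta\,\theta\cdot\nabla_\theta-\alpha\,\varphi\cdot\nabla_\varphi$, the second equals $-4\alpha\beta^2$. The third is antisymmetric, because $\alpha\beta$ and $\langle\beta^2\rangle$ are symmetric, and so it averages to zero. Hence $N_0=-2\langle\alpha\beta^2\rangle$.

The function $\alpha\beta^2$ is non-negative, and it does not vanish identically on any torus other than $\{0\}$. Thus $N_0\asymp-|z|^6$. Fixing $\varepsilon>0$ and then taking $K$ large gives (2) with $k=4$. □

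### B.5 Proof of Theorem 4.5

Let $k=2$ in general, and $k=4$ for exceptional features. We construct a density $\rho=e^\psi$, with $\psi$ a polynomial, for which $\delta=O(|z|^k)$. Writing $\square=\Delta_\theta-\Delta_\varphi$, we have $\delta=\square f+L_f\psi$ and $\square f_2=0$.

Define payoff functions, with quadratic parts $P_j$ and $Q_j$, by

$$X_j(\theta)=\omega_j^{-1}\partial_{\varphi_j}f(\theta,0)=\theta_j+P_j(\theta)+\cdots,\qquad Y_j(\varphi)=\omega_j^{-1}\partial_{\theta_j}f(0,\varphi)=\varphi_j+Q_j(\varphi)+\cdots.$$

The remainder $r=f-\sum_j\omega_jX_jY_j$ is a payoff function in each variable. It vanishes, together with its gradient, on $\{\theta=0\}$ and on $\{\varphi=0\}$. Hence $f_3=\sum_j\omega_j(P_j\varphi_j+\theta_jQ_j)$. The choice

$$\psi_1=-\sum_j\big((\Delta P_j)\,\theta_j+(\Delta Q_j)\,\varphi_j\big)$$

gives $\square f_3+\mathcal L\psi_1=0$. So $\psi=\psi_1$ works for $k=2$.

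Now let the features be exceptional. By Lemmas 3.2 and 3.3, the Hessian of $r$ in $\theta$ at $\theta=0$ is scalar for every $\varphi$, and likewise with the roles exchanged. So the quartic part of $r$ is $\kappa\alpha\beta$ for some constant $\kappa$. Up to terms odd in $\varphi$,

$$\square f_4\equiv\sum_j\omega_j\big((\Delta P_j)Q_j-(\Delta Q_j)P_j\big)+\kappa d\,(\beta-\alpha),\qquad L_{f_3}\psi_1\equiv-\sum_j\omega_j\big((\Delta P_j)Q_j-(\Delta Q_j)P_j\big).$$

Since $\langle\beta-\alpha\rangle=0$, the quadratic part of $\delta$ has zero average. By Lemma B.1, adding a quadratic form to $\psi$ removes it. The cubic part of $\delta$ has odd degree and is then removed in the same way. This gives $\delta=O(|z|^4)$.

Suppose that $t^{1/k}|z(t)|\to0$ on a set of initial points of positive measure. By Egorov's theorem, this convergence is uniform on a bounded set $S$ of positive measure. On $S$ we then have $\int_0^t|\delta|\,ds=o(\log t)$ uniformly, so (1) gives $\mu(S(t))\ge t^{-o(1)}$. But for large $t$ the set $S(t)$ lies in the ball of radius $t^{-1/k}$, so $\mu(S(t))=O(t^{-2d/k})$. This is a contradiction. □

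### B.6 Proof of Corollary 4.6

We work in a small ball on which (2) holds, and choose a sublevel set $\{V\le V_0\}$ well inside it. Since $F=O(|z|)$, Taylor's formula gives constants $c_1,c_2>0$ such that

$$V(z_{t+1})\le V(z_t)\big(1-c_1\eta_tV(z_t)^{k/2}+c_2\eta_t^2\big).$$

Fix $0<\epsilon\le V_0$, and let $\eta_t$ be small enough in terms of $\epsilon$. Then $V$ falls by at least a constant multiple of $\eta_t$ whenever $V\ge\epsilon/2$, and it cannot jump from below $\epsilon/2$ to above $\epsilon$.

Taking $\epsilon=V_0$ shows that the iterates stay in the sublevel set. Since $\eta_t\to0$ and $\sum_t\eta_t=\infty$, they eventually stay in $\{V\le\epsilon\}$ for every $\epsilon>0$. □

## C OMITTED PROOFS FROM SECTION 5

Both proofs use the energy that is conserved when the payoff is a single product $X(\theta)Y(\varphi)$; this energy appears in [11]. For the strategy $y\propto(e^{-s},1,e^s)$, put

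$$\ell(s)=y_3-y_1=\frac{2\sinh s}{1+2\cosh s},\qquad n(s)=y_1-2y_2+y_3=\frac{2\cosh s-2}{1+2\cosh s}.$$

These functions satisfy $\ell'>0$, $0\le n<1$ and $3\ell^2=n(4-n)$.

### C.1 Proof of Proposition 5.1

We have $A=(-1,0,1)^\top(-1,0,1)+(1,-1,1)^\top(1,-2,1)$. It has rank two, with $p^\top A=0$ and $Aq=0$, so $(p,q)$ is the only NE.

With $X=\tanh(\theta/2)$, we have $x_3-x_1=X$ and $x_1-x_2+x_3=X^2$. Thus $f=X\ell(\varphi)+X^2n(\varphi)$, and

$$\dot\theta=X'(\ell+2Xn),\qquad\dot\varphi=-X\ell'-X^2n'.$$

The function $E=\cosh\theta+2\cosh\varphi-3\log(2+\cosh\varphi)$ has compact sublevel sets, and $\nabla E=(X/X',\ell/\ell')$. Differentiating $3\ell^2=n(4-n)$ gives $\ell n'/\ell'=n(4-n)/(2-n)$. Therefore

$$\dot E=X^2\Big(2n-\frac{\ell n'}{\ell'}\Big)=-\frac{X^2n^2}{2-n}\le0,$$

with equality only on the two axes. At every point of an axis other than the origin, the field is transverse to that axis. By LaSalle's invariance principle, every trajectory converges to the origin. □

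### C.2 Proof of Proposition 5.2

The rows of $A$ are $(0,-1,1)$, $(1,0,-1)$ and $(-1,1,0)$. The two strategies are

$$x=\tfrac13\mathbf 1+\tfrac{\ell(2\theta)}2(-1,0,1)+\tfrac{n(2\theta)}6(1,-2,1),\qquad y=\tfrac13\mathbf 1+\tfrac{\ell(\varphi)}2(-1,1,0)+\tfrac{n(\varphi)}6(1,1,-2).$$

We use the local coordinates $X=(\ell+n/3)(2\theta)$ and $Y=(\ell+n/3)(\varphi)$. Define $g$ and $\nu$ by

$$n=\tfrac34\,g(\ell+n/3),\qquad(\ell'+n'/3)^2=\tfrac49\,\nu(\ell+n/3).$$

The identity $3\ell^2=n(4-n)$ becomes $g=X^2-\frac12Xg+\frac14g^2$. Together with $\ell=\frac23s+O(s^3)$ and $n=\frac13s^2+O(s^4)$, this gives

$$g(X)=X^2-\tfrac12X^3+\tfrac12X^4+O(X^5),\qquad\nu(X)=1+X+O(X^2).$$

Multiplying out $x^\top Ay$ gives $f=\frac34\big(XY-\frac14g(X)g(Y)\big)$. After a constant rescaling of time,

$$\dot X=4\nu(X)\big(Y-\tfrac14g'(X)g(Y)\big),\qquad\dot Y=-\nu(Y)\big(X-\tfrac14g(X)g'(Y)\big).$$

Define $\xi$, with the sign of $X$, by $\xi^2/2=\int_0^Xs\,ds/\nu(s)$. Then $X=\xi+\xi^2/3+O(\xi^3)$. Define $\chi$ from $Y$ in the same way. The function $E=\xi^2/8+\chi^2/2$ satisfies

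$$\dot E=-\tfrac14\big(Xg'(X)g(Y)-g(X)Yg'(Y)\big)=X^2Y^2\Big[\tfrac18(X-Y)-\tfrac14(X^2-Y^2)\Big]+O(|z|^7).$$

We divide the vector field by $XY/(\xi\chi)$. This function is analytic and positive near the origin, so the orbits do not change. In the new time,

$$\dot\xi=4\chi+O(|z|^3),\qquad\dot\chi=-\xi+O(|z|^3),\qquad \dot E=G_5+G_6+O(|z|^7),$$

where $G_5=\frac18\xi^2\chi^2(\xi-\chi)$ and $G_6=-\frac16\xi^2\chi^2(\xi^2-\chi^2)$.

In the coordinates $(\xi/2,\chi)$, whose Euclidean norm we call $r$, the linear part is a rotation. So Lemma B.1 applies. The field has no quadratic part, and hence $V=E+G_5^*+G_6^*$ satisfies

$$\dot V=\langle G_6\rangle+O(r^7)=-\frac16\cdot\frac{16-4}{16}\,r^6+O(r^7)=-\frac{r^6}8+O(r^7).$$

This is condition (2) with $k=4$, so the NE is asymptotically stable. □
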